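# Negative Introspection with One More Inference Rule: Reasoning from a Premise Can Be 2EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

### Abstract

Halpern and Rêgo showed that satisfiability is *NP*-complete in every consistent normal modal logic that contains the negative introspection axiom $\neg Kp \Rightarrow K\neg Kp$. We determine what happens when inference rules are added, and the question is whether a formula is consistent with a premise to which the rules may be applied. With no extra rules, this problem is still *NP*-complete. We construct a single rule that adds no theorems to K5 or KD5 but makes the problem *2EXPTIME*-complete, and we show that no finite set of rules makes it harder. More generally, for each consistent normal extension of K5, the worst case over finite sets of rules is *NP*, $\mathit{NEXP}^{\mathit{NP}}$, or *2EXPTIME*, according to one numerical parameter of the logic. We also identify the extensions for which every set of rules, finite or not, keeps the problem in *NP*. They include all those with positive introspection.

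## 1 Introduction

The cost of deciding satisfiability in a modal logic depends sharply on its axioms. Ladner [1977] proved that the problem is *PSPACE*-hard for the logics between K and S4, and *NP*-complete for S5. Halpern and Rêgo [2006] traced the difference to negative introspection: of the logics built from the usual epistemic axioms, those that have it are *NP*-complete and the rest are *PSPACE*-complete. They later extended the *NP* bound to every normal logic that contains the axiom [Halpern and Rêgo 2007]. Thus no further *axiom* can undo the effect of negative introspection. We show that, for reasoning from premises, one further *rule* can, and we find out by exactly how much.

Recall that the system K consists of the tautologies, the distribution axiom $(K\varphi \wedge K(\varphi\Rightarrow\psi))\Rightarrow K\psi$, modus ponens, and generalization (from $\varphi$ infer $K\varphi$). In Halpern and Rêgo's numbering, the other axioms are:

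A3. $K\varphi\Rightarrow\varphi$

A4. $K\varphi\Rightarrow KK\varphi$ (positive introspection)

A5. $\neg K\varphi\Rightarrow K\neg K\varphi$ (negative introspection)

A6. $\neg K(\mathit{false})$

K5 is K + A5 and KD5 is K5 + A6. Adding A4 to these gives K45 and KD45, and S5 is K5 + A3.

Fix a consistent normal logic $L\supseteq$ K5 and a set $\mathcal R$ of schematic rules. The *consistency problem* $\mathrm{Con}(L,\mathcal R)$ asks, given a premise $\varphi$ and a formula $\psi$, whether $\neg\psi$ is underivable from $\varphi$ in $L$ extended by $\mathcal R$. Ordinary satisfiability is the case with no premise and no extra rules. Allowing either of these alone leaves the problem in *NP*, by Halpern and Rêgo's theorem (see Section 2). When both are allowed, we prove the following.

- For K5 and KD5, there is one rule, which yields no new theorems, that makes the problem *2EXPTIME*-complete. The problem is then unconditionally outside *PSPACE*.
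- With negative introspection, every finite set of rules gives a problem in *2EXPTIME*.
- With both negative and positive introspection, every set of rules gives a problem in *NP*.

Without negative introspection, finitely many axioms can already cause undecidability, even above S4 [Chagrov and Zakharyaschev 1997, Chapter 16]. So among the standard systems with finitely many extra rules, negative introspection guarantees decidability, but it takes positive introspection as well to guarantee *NP*. These results are special cases of Theorem 3.1, which covers all consistent normal extensions of K5.

The closest earlier work on rules is by Dzik and Wojtylak [2016]. They proved that every finitary consequence relation above S4.3, and hence above S5, has a finite basis of rules. Nagle and Thomason [1985] described the normal extensions of K5, all of which are finitely axiomatizable. We show that the analogue of Dzik and Wojtylak's theorem fails for K5, and we determine the extensions for which it holds. The boundary is the one that Balbiani and Tinchev [2025] found for the decidability of modal definability. Jeřábek [2007] proved that recognizing the admissible rules of S4 and several other logics is *coNEXP*-complete; here the rules are fixed and we ask what they derive. Bednarczyk, Kieroński, and Witkowski [2018] proved that K5 becomes *NEXP*-complete, while K45 stays in *NP*, when the language has graded and converse modalities. We keep the basic language, but we share their technique of using states outside a cluster to relate binary addresses inside it.

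## 2 Rules and Euclidean Frames: A Brief Review

Formulas are built from primitive propositions using $\wedge$, $\neg$, and $K$. We write $\hat K$ for $\neg K\neg$. By a *logic* we mean a set of formulas that contains K5, omits *false*, and is closed under modus ponens, generalization, and substitution.

A *rule* is a pair of formulas $\alpha/\beta$; several premises can be conjoined into one. We write $\varphi\vdash_{L,\mathcal R}\psi$ if $\psi$ can be obtained from $L\cup\{\varphi\}$ by modus ponens, generalization, and substitution instances of the rules in $\mathcal R$. Substitution is not applied to $\varphi$. Thus
$$\mathrm{Con}(L,\mathcal R)=\{(\varphi,\psi):\varphi\nvdash_{L,\mathcal R}\neg\psi\}.$$
A rule is *admissible* in $L$ if $L$ is closed under its instances. Adding admissible rules does not change the theorems.

A *frame* is a nonempty set of states with a binary relation $\mathcal K$, and $\mathcal K(s)$ is the set of successors of $s$. An *interpretation* gives each state a truth assignment, and $K\varphi$ is true at $s$ if $\varphi$ is true throughout $\mathcal K(s)$. A frame *refutes* $\alpha/\beta$ if some interpretation makes $\alpha$ true everywhere and $\beta$ false somewhere. Otherwise it *validates* the rule. It validates $L$ if it validates $\mathit{true}/\beta$ for all $\beta\in L$.

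A map $f$ between frames is a *p-morphism* if $\mathcal K(f(s))=f(\mathcal K(s))$ for all $s$. Write $G\preceq F$ if every state of $G$ is in the image of some p-morphism from $F$ to $G$. Pulling an interpretation back along a p-morphism preserves truth. Hence, if $G\preceq F$, then $G$ validates every rule that $F$ validates.

The frames that validate A5 are the Euclidean ones, and their shape is well known [Nagle and Thomason 1985]. Each connected component either is a *dead end*, a single state with no successors, or consists of

- a nonempty *cluster* $C$, with $\mathcal K(s)=C$ for all $s\in C$, and
- some *outer states* $s$, with $\emptyset\ne\mathcal K(s)\subseteq C$.

Induction on formulas gives the following fact.

> **(E1)** The formulas true at a state $s$ are determined by the assignment at $s$, the set of assignments occurring in $\mathcal K(s)$, and the set of assignments occurring in the cluster of its component, if any.

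If $E$ is a set of nonempty subsets of $C$, called *edges*, let $F(C,E)$ be the frame with cluster $C$ and, for each $e\in E$, one outer state $s_e$ with $\mathcal K(s_e)=e$. Every component other than a dead end is $\preceq$-equivalent to such a frame: merge the outer states that have the same successors.

The following completeness theorem is standard. We include a proof because of the extra rules.

**Theorem 2.1:** *For every logic $L$ and set of rules $\mathcal R$, we have $\varphi\nvdash_{L,\mathcal R}\psi$ iff some finite frame validates $L$ and $\mathcal R$ and refutes $\varphi/\psi$.*

**Proof:** The "if" direction is an induction on derivations. For the converse, consider only formulas in the primitive propositions of $\varphi$ and $\psi$, and let $\Gamma$ be the set of those derivable from $\varphi$. Form the canonical structure whose states are the maximal consistent supersets of $\Gamma$. As usual, it is Euclidean, and a formula is true at a state iff it belongs to that state. So a formula is true everywhere iff it is in $\Gamma$, and $\varphi/\psi$ is refuted.

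Distinct states satisfy different formulas, so by (E1) the structure is finite. Consequently every set of states is definable, and every interpretation on the frame is induced by a substitution. The closure properties of $\Gamma$ now show that the frame validates $L$ and $\mathcal R$. ∎

In particular, $(\varphi,\psi)\in\mathrm{Con}(L,\emptyset)$ iff $\varphi\wedge KK\varphi\wedge\psi$ is satisfiable in $L$. Also, for any $\mathcal R$, the formulas derivable from *true* form a normal extension of K5. This explains why neither a premise alone nor rules alone take us out of *NP*.

For $m\ge1$ and $n\ge0$, let $F_{m,n}=F(C,\{e\})$, where $|e|=m$ and $|C-e|=n$. The sets $e$ and $C-e$ are the sets $S$ and $S'$ of [Halpern and Rêgo 2006, Lemma 3.2]. Let $D(L)$ be the set of pairs $(m,n)$ such that $F_{m,n}$ validates $L$. This set is downward closed, because decreasing $m$ or $n$ gives a p-morphic image.

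A finite frame $F(C,E)$ validates $L$ iff its cluster does and $(|e|,|C-e|)\in D(L)$ for every $e\in E$. For fixed $L$ this can be checked in polynomial time. Indeed, the permitted cluster sizes form an initial segment, and by Dickson's lemma there are only finitely many minimal pairs outside $D(L)$.

Our classification uses two parameters, where $\sup\emptyset=0$:
$$a(L)=\sup\{m:(m,n)\in D(L)\text{ for all }n\},\qquad b(L)=\sup\{n:(m,n)\in D(L)\text{ for all }m\}.$$
Thus $a(L)$ says how many states an outer state can see while missing arbitrarily many, and $b(L)$ says how many it can miss while seeing arbitrarily many. If $L$ contains A3 or A4, then $a(L)=b(L)=0$. The logic of Euclidean frames in which each state has at most $k$ successors has $a(L)=k$.

Either parameter is infinite iff $D(L)$ contains all pairs. In that case only the status of the dead end remains open, so $L$ is K5 or KD5 by Theorem 2.1. Otherwise $D(L)$ omits some pairs $(a(L)+1,n_0)$ and $(m_0,b(L)+1)$. Taking $N=m_0+n_0$, we obtain:

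> **(E2)** If $a(L)<\infty$, there is a constant $N$ such that, in every finite frame $F(C,E)$ that validates $L$ and has $|C|>N$, each edge $e$ satisfies $|e|\le a(L)$ or $|C-e|\le b(L)$.

Finally, $\mathit{NEXP}^{\mathit{NP}}$ is the class of languages $\{w:\exists x\forall y\,Q(w,x,y)\}$, where the lengths of $x$ and $y$ and the time needed to decide $Q$ are at most $2^{\mathrm{poly}(|w|)}$. Hardness refers to polynomial-time many-one reductions.

## 3 The Result

**Theorem 3.1:** *Let $L$ be a consistent normal extension of K5, and let $a=a(L)$ and $b=b(L)$.*

*(a) If $a\le1$, then $\mathrm{Con}(L,\mathcal R)$ is in NP for every finite $\mathcal R$.*

*(b) If $2\le a<\infty$, then $\mathrm{Con}(L,\mathcal R)$ is in $\mathit{NEXP}^{\mathit{NP}}$ for every finite $\mathcal R$, and it is $\mathit{NEXP}^{\mathit{NP}}$-complete for some $\mathcal R$ consisting of one admissible rule.*

*(c) If $a=\infty$, that is, if $L$ is K5 or KD5, then $\mathrm{Con}(L,\mathcal R)$ is in 2EXPTIME for every finite $\mathcal R$, and it is 2EXPTIME-complete for some $\mathcal R$ consisting of one admissible rule.*

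*(d) If $a\le1$ and $b\le1$, then every set $\mathcal R$ has a finite subset with the same derivability relation over $L$, so $\mathrm{Con}(L,\mathcal R)$ is always in NP. Otherwise, sets of admissible rules give $2^{\aleph_0}$ different derivability relations over $L$, and $\mathrm{Con}(L,\mathcal R)$ is undecidable for some of them.*

The lower bounds in (b) and (c) hold even with $\psi=\mathit{true}$, when the question is just whether the premise leads to a contradiction. The *NP* bounds are tight unless $\mathit{true}\vdash_{L,\mathcal R}\mathit{false}$. In every other case some frame validates $L$ and $\mathcal R$, so a propositional formula is consistent with the premise *true* iff it is satisfiable.

We prove the lower bounds first, then the upper bounds, and then part (d).

### 3.1 Describing hypergraphs with one rule

Think of $F(C,E)$ as a hypergraph. A premise must hold at every outer state, so it restricts which edges *may* be present. A rule $\alpha/\beta$ says that if some state falsifies $\beta$, then some state falsifies $\alpha$. It can therefore say which edges *must* be present. We first set up a convenient language for these two kinds of requirement.

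Fix a finite nonempty set $\Sigma$ of *sorts*. A *sorted hypergraph* is a pair $(X,E)$, where $X\subseteq\Sigma\times\{0,1\}^n$ and $E$ is a set of subsets of $X$. The two components of a vertex are its sort and its *address*. The *type* of an edge is the set of sorts of its vertices.

A *specification* gives $n$ in unary, and for each $\tau\subseteq\Sigma$ it declares $\tau$ *forbidden*, declares it *free*, or supplies a Boolean circuit with $n|\tau|$ inputs. Types with fewer than two sorts must be forbidden. A sorted hypergraph with addresses of length $n$ *meets* the specification if

- no edge has a forbidden type, and
- every edge whose type $\tau$ has a circuit contains exactly one vertex of each sort in $\tau$, and the circuit accepts their addresses.

A *term* is a Boolean combination of sorts and set variables $P_1,\ldots,P_k$. It denotes a subset of $X$. An *edge condition* is a Boolean combination of statements "$e$ intersects $B$", where $B$ is a term. For example, "$e\subseteq B$" and "$e$ has type $\tau$" are edge conditions. A *constraint* is a statement of the form

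> for all $P_1,\ldots,P_k\subseteq X$, if $A$, then some edge satisfies $\theta$.

Here $\theta$ is an edge condition. The hypothesis $A$ is either "some edge satisfies $\chi$", for an edge condition $\chi$, or "$B_1,\ldots,B_l$ are all nonempty", for $l\ge0$ terms.

**Lemma 3.2:** *For every $\Sigma$ and every finite set of constraints, there are a rule $\rho$ and a polynomial-time map from specifications $\mathcal S$ to formulas $\varphi_{\mathcal S}$ such that, for every logic $L$ with $a(L)\ge2$:*

*(i) $\rho$ is admissible in $L$;*

*(ii) if $\varphi_{\mathcal S}\nvdash_{L,\{\rho\}}\mathit{false}$, then some sorted hypergraph meets $\mathcal S$ and satisfies the constraints;*

*(iii) if there is such a hypergraph whose edges all have at most $a(L)$ vertices, then $\varphi_{\mathcal S}\nvdash_{L,\{\rho\}}\mathit{false}$.*

The difficulty is that a rule ranges over all interpretations, so we cannot simply reserve primitive propositions for the sorts. The frame itself has to force the intended sorts. We arrange this with a rigid graph, a standard device in the theory of graph homomorphisms [Hell and Nešetřil 2004]. (For a related use of coloring problems in frame validity, see [van Benthem, ten Cate, and Yang 2026].)

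**Proof:** Let $\Sigma=\{\sigma_1,\ldots,\sigma_r\}$, $q=3r+4$, and $\ell=2q+1=6r+9$.

*The graph.* Let $Z$ be the cycle on $0,\ldots,\ell-1$ with the two chords $\{0,3\}$ and $\{0,7\}$. It has no triangles. It also has no nontrivial automorphism. The vertex $0$ is the only one of degree four, and $Z-0$ is a path whose reversal sends $3$ to $\ell-3$, which is not a neighbor of $0$.

Let $H$ be the complement of $Z$. Its independent sets have at most two vertices, so $H$ is not $q$-colorable. But $H-h$ is $q$-colorable for every vertex $h$, by pairing consecutive vertices along the rest of the cycle.

Put $J_i=\{0,3,6,\ldots,\ell-3\}\cup\{3i+1\}$. Form $H^+$ from $H$ by adding the sorts as new, pairwise adjacent vertices, and joining $\sigma_i$ to every member of $J_i$. This graph has no loops, and it has two further properties.

1. *The only graph homomorphism from $H$ to $H^+$ is the inclusion.* Each sort has degree $(2r+4)+(r-1)<q$, so a $q$-coloring of $H-h$ extends greedily to $H^+-h$. The image of a homomorphism must therefore contain every $h\in H$. Thus the homomorphism permutes the vertices of $H$, so it is an automorphism, and hence the identity.

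2. *The only vertex adjacent to all of $J_i$ is $\sigma_i$.* Each $h\in H$ is equal to a multiple of 3 or next to one on the cycle, and so is not adjacent to that multiple in $H$. For $j\ne i$, the sort $\sigma_j$ is not adjacent to $3i+1$.

*The rule.* Take a primitive proposition $c_v$ for each vertex $v$ of $H^+$, and let
$$\gamma\;=\;KK(\text{exactly one }c_v\text{ holds})\;\wedge\bigvee_{\{v,v'\}\text{ an edge of }H^+}(\hat Kc_v\wedge\hat Kc_{v'}).$$
If $\gamma$ is true everywhere, then there are no dead ends, every cluster state has a unique *color* in $H^+$, and every state sees two adjacent colors.

Let $c=\bigvee_{\sigma\in\Sigma}c_\sigma$. Translate a term $B$ into a formula $B^*$ by replacing $\sigma$ with $c_\sigma$ and $P_j$ with $p_j$. For an edge condition $\theta$, let $\theta^*$ be the conjunction of $Kc$ with the result of replacing each "$e$ intersects $B$" by $\hat KB^*$. For the two kinds of hypothesis $A$, let $A^*$ be $\chi^*$ and $\bigwedge_{j\le l}\hat K\hat K(c\wedge B_j^*)$, respectively.

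Let the $i$th constraint have hypothesis $A_i$ and edge condition $\theta_i$, and take a new primitive proposition $d_i$ for it. Define
$$\rho\;=\;\frac{\gamma\wedge\bigwedge_i(KKd_i\Rightarrow\neg\theta_i^*)}{\bigwedge_i(KKd_i\Rightarrow\neg A_i^*)}.$$
The frame with one reflexive state validates $L$, and $\gamma$ is false there under every interpretation. So no instance of the premise of $\rho$ belongs to $L$. This proves (i).

*The formula.* We use $y_1,\ldots,y_n$ for the bits of an address. Let $t_\tau$ be the translation of the edge condition "$e$ has type $\tau$". If $\tau$ has a circuit, take propositions $z_{\sigma,j}$ for its inputs and one proposition for each gate. Let $\mathit{acc}_\tau$ be the propositional formula saying that all gates have the correct values and the output is 1.

The formula $\varphi_{\mathcal S}$ is the conjunction of $\gamma$, of $\neg t_\tau$ for each forbidden $\tau$, and of
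$$t_\tau\Rightarrow\Big(\mathit{acc}_\tau\wedge\bigwedge_{\sigma\in\tau,\ j\le n}\big[(z_{\sigma,j}\Rightarrow K(c_\sigma\Rightarrow y_j))\wedge(\neg z_{\sigma,j}\Rightarrow K(c_\sigma\Rightarrow\neg y_j))\big]\Big)$$
for each $\tau$ with a circuit. Since $\Sigma$ is fixed, it can be computed in polynomial time.

*Proof of (ii).* By Theorem 2.1, there is a finite Euclidean frame validating $\rho$, with an interpretation making $\varphi_{\mathcal S}$ true everywhere. Choose one component. Give each of its cluster states that satisfies $c$ a *name*, consisting of its color and the values of $y_1,\ldots,y_n$. Let $X$ be the set of names. For each state $s$ of the component satisfying $Kc$, put into $E$ the set of names of the states in $\mathcal K(s)$. The conjuncts of $\varphi_{\mathcal S}$ ensure that $(X,E)$ meets $\mathcal S$.

Suppose that $P_1,\ldots,P_k$ violate the $i$th constraint. Reinterpret $p_j$ to be true exactly at the states with names in $P_j$. Make $d_i$ true exactly on the chosen cluster, and make every other $d_{i'}$ false everywhere. Then $\gamma$ is still true everywhere. As there are no dead ends, $KKd_i$ is true exactly in the chosen component, and the other formulas $KKd_{i'}$ are true nowhere. In the chosen component, $\theta_i^*$ is false everywhere and $A_i^*$ is true somewhere. This refutes $\rho$, a contradiction.

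*Proof of (iii).* Given $(X,E)$, let $C$ be the disjoint union of $X$ and the vertex set of $H$. Let $E'$ consist of the edges in $E$, the edges of $H$, and the pairs $\{x,h\}$ where $x\in X$ has sort $\sigma_i$ and $h\in J_i$. All these edges have at most $a(L)$ elements, so $F(C,E')$ validates $L$.

In the *intended coloring*, each $h\in H$ has color $h$ and each $x\in X$ is colored by its sort. This makes $\gamma$ true everywhere, and it makes $Kc$ true exactly at the states $s_e$ with $e\in E$. Interpret the $y_j$ on $X$ by the addresses. If the type of $e\in E$ has a circuit, give its inputs and gates their correct values at $s_e$. Then $\varphi_{\mathcal S}$ is true everywhere.

It remains to show that the frame validates $\rho$. Take any interpretation making the premise of $\rho$ true everywhere. By $\gamma$, it colors $C$ so that every two-element edge is mapped onto an edge of $H^+$. By properties 1 and 2, this is the intended coloring. Let $P_j$ be the set of members of $X$ that satisfy $p_j$. For every edge condition $\theta$, the formula $\theta^*$ now holds exactly at the states $s_e$ such that $e\in E$ and $e$ satisfies $\theta$.

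Suppose that $KKd_i\wedge A_i^*$ were true somewhere. Then $KKd_i$ would be true everywhere, and $A_i$ would hold in $(X,E)$. The $i$th constraint would give an edge $e\in E$ satisfying $\theta_i$, and the premise of $\rho$ would fail at $s_e$. So the conclusion of $\rho$ is true everywhere. ∎

### 3.2 The lower bounds

**Proof of the lower bound in (c):** Alternating exponential space equals *2EXPTIME* [Chandra, Kozen, and Stockmeyer 1981]. Fix an alternating one-tape machine for a *2EXPTIME*-hard language. We may assume that all its computations halt, that each nonhalting configuration has two successors, and that on input $w$ it stays strictly inside a tape of $2^n$ cells, where $n\ge2$ is polynomial in $|w|$.

Write a configuration as a word $u$ of length $2^n$ over a fixed alphabet $\Delta$. Exactly one of its letters, the *head letter*, records a control state, which is existential, universal, accepting, or rejecting. There are fixed functions $f_1,f_2:\Delta^3\to\Delta$ such that the successors $u^1,u^2$ of a nonhalting configuration $u$ satisfy
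$$u^k(i)=f_k(u(i-1),u(i),u(i+1)),$$
with positions taken modulo $2^n$. Let $u_0$ be the initial configuration. We consider only configurations reachable from $u_0$.

The sorts are the *letter sorts* $(\delta,m,t)\in\Delta\times\mathbb Z_4\times\{0,1\}$ and the *markers* $\mathsf{conf}$, $\mathsf{init}$, and $\mathsf{step}_{k,t}$, for $k\in\{1,2\}$ and $t\in\{0,1\}$. A marker also denotes the vertex of that sort with address 0. We call $t$ the *parity* of a vertex of sort $(\delta,m,t)$. Write $[\delta,i,t]$ for the vertex with sort $(\delta,i\bmod4,t)$ and address $i$, and put $[u,t]=\{[u(i),i,t]:i<2^n\}$.

The specification permits just three kinds of edge.

- *Configuration edges.* A type is free if it consists of $\mathsf{conf}$ and letter sorts, and it includes a head letter but no rejecting one.
- *Initial edges.* These are the sets $\{\mathsf{init},[u_0(i),i,0]\}$.
- *$(k,t)$-step edges.* These are the sets
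$$\{\mathsf{step}_{k,t},\ [\delta_1,i-1,t],\ [\delta_2,i,t],\ [\delta_3,i+1,t],\ [f_k(\delta_1,\delta_2,\delta_3),i,1-t]\}.$$

In the last two kinds the vertices of an edge have distinct sorts, and circuits for them can be computed from $w$ in polynomial time.

Call an edge a *$t$-configuration in $P$* if it is a configuration edge whose letter vertices all have parity $t$ and belong to $P$. A $(k,t)$-step edge *leaves* $P$ if its vertices of parity $t$ are in $P$ and its vertex of parity $1-t$ is not. Let $\theta_{k,t}(P)$ be the edge condition

> $e$ is a $(k,t)$-step edge that leaves $P$, or $e$ is a $(1-t)$-configuration in $P$.

In these conditions the kind of an edge is recognized by its marker, so they do not depend on $w$. We impose the following constraints, for all $k$ and $t$.

1. For all $P$, some edge is either an initial edge whose letter vertex is outside $P$, or a 0-configuration in $P$.
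2. For all $P$, if some $t$-configuration in $P$ contains a universal head letter, then some edge satisfies $\theta_{k,t}(P)$.
3. For all $P_1,P_2$, if some $t$-configuration in $P_1\cap P_2$ contains an existential head letter, then some edge satisfies $\theta_{1,t}(P_1)$ or $\theta_{2,t}(P_2)$.

Suppose that the machine accepts $w$. Take all vertices, all initial and step edges, and the edges $\{\mathsf{conf}\}\cup[u,t]$ for both parities $t$ and every $u$ from which the machine accepts. This hypergraph meets the specification. If no initial edge has its letter vertex outside $P$, then $[u_0,0]\subseteq P$, so constraint 1 holds. If $u$ is nonhalting, $[u,t]\subseteq P$, and no $(k,t)$-step edge leaves $P$, then $[u^k,1-t]\subseteq P$. Constraints 2 and 3 now follow from the definition of acceptance.

Conversely, suppose that $(X,E)$ meets the specification and satisfies the constraints. Say that $u$ is *represented* if, for some $t$, some edge is a $t$-configuration in $[u,t]\cap X$. This edge need not contain all of $[u,t]$. But it contains a nonrejecting head letter, which must be the head letter of $u$.

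Constraint 1, with $P=[u_0,0]\cap X$, shows that $u_0$ is represented. Suppose that a nonhalting $u$ is represented with parity $t$, and put
$$P_k=([u,t]\cup[u^k,1-t])\cap X.$$
No $(k,t)$-step edge in $E$ leaves $P_k$. So constraint 2 shows that both successors of $u$ are represented if $u$ is universal, and constraint 3 shows that at least one is represented if $u$ is existential. By induction on the height of the computation tree, the machine accepts from every represented configuration. In particular, it accepts $w$.

Since $a(L)=\infty$, Lemma 3.2 gives the rule and the reduction. ∎

**Proof of the lower bound in (b):** Fix a language $\{w:\exists x\forall y\,Q(w,x,y)\}$ that is $\mathit{NEXP}^{\mathit{NP}}$-hard. Apply the Cook–Levin construction to a machine that accepts when $Q$ fails. For each $w$ we get a 3CNF formula $\Phi_w$, whose variables $v_i$ and clauses are indexed by $\{0,1\}^n$ for some $n$ polynomial in $|w|$, and a set $I$ indexing the variables that hold $x$. The $j$th clause and membership in $I$ can be computed in time polynomial in $|w|$. The word $w$ is in the language iff

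$(*)$ some assignment to the variables indexed by $I$ has no extension that satisfies $\Phi_w$.

Say that the clause $(v_{i_1}=\varepsilon_1)\vee(v_{i_2}=\varepsilon_2)\vee(v_{i_3}=\varepsilon_3)$ has *pattern* $\varepsilon\in\{0,1\}^3$. We use the sorts $\mathsf{set}_0$, $\mathsf{set}_1$, $\mathsf{var}_1$, $\mathsf{var}_2$, $\mathsf{var}_3$, and $\mathsf{cl}_\varepsilon$ for each pattern. Given sets $P,P',P''$, the *value* of a vertex is 1 if it is in $P$, and 0 otherwise. Its *choice* is 1 if it is in $P'$, 2 if it is in $P''-P'$, and 3 otherwise. The table lists the permitted edges and defines when an edge is *violated*, which is an edge condition.

| Edge | Permitted when | Violated when |
|---|---|---|
| $\{(\mathsf{set}_0,i),(\mathsf{set}_1,i')\}$ | $i\ne i'$ | never |
| $\{(\mathsf{set}_t,i),(\mathsf{var}_1,i)\}$ | $i\in I$ | the second vertex does not have value $t$ |
| $\{(\mathsf{var}_1,i),(\mathsf{var}_k,i)\}$ | $k\in\{2,3\}$ | the two values differ |
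| $\{(\mathsf{cl}_\varepsilon,j),(\mathsf{var}_k,i)\}$ | clause $j$ has pattern $\varepsilon$ and $k$th variable $v_i$ | the first vertex has choice $k$ and the second does not have value $\varepsilon_k$ |

There are two constraints.

1. For all $P$, if $P$ contains vertices of both sorts $\mathsf{set}_0$ and $\mathsf{set}_1$, then $P$ contains an edge of type $\{\mathsf{set}_0,\mathsf{set}_1\}$.
2. For all $P,P',P''$, some edge is violated.

Suppose that the assignment $x$ witnesses $(*)$. Take the vertices $(\mathsf{set}_{x_i},i)$ for $i\in I$, all vertices of the sorts $\mathsf{var}_k$ and $\mathsf{cl}_\varepsilon$, and all permitted edges between them. Constraint 1 holds. If no edge were violated, the values of the $\mathsf{var}_1$ vertices would extend $x$ and satisfy $\Phi_w$. So constraint 2 holds as well.

Conversely, suppose that $(X,E)$ meets the specification and satisfies both constraints. By constraint 1, $X$ never contains both $(\mathsf{set}_0,i)$ and $(\mathsf{set}_1,i)$. So there is an assignment $x$ on $I$ with $x_i=t$ whenever $i\in I$ and $(\mathsf{set}_t,i)\in X$. If $x$ had a satisfying extension, we could use it for the values and let each clause vertex choose a true literal. Then no edge would be violated. Hence $(*)$ holds.

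All edges have two vertices, so Lemma 3.2 gives the rule and the reduction whenever $a(L)\ge2$. ∎

### 3.3 The upper bounds

A rule can be valid in a frame without being valid in each component, since its premise may be impossible to satisfy throughout some other component. We deal with this first. Let $\mathrm{Con}^c(L,\mathcal R)$ be the set of pairs $(\varphi,\psi)$ such that some finite *connected* frame validates $L$ and $\mathcal R$ and refutes $\varphi/\neg\psi$.

**Lemma 3.3:** *If $\mathcal R$ is finite, then $(\varphi,\psi)\in\mathrm{Con}(L,\mathcal R)$ iff there is a set $\mathcal R'\subseteq\mathcal R$ such that $(\varphi,\psi)\in\mathrm{Con}^c(L,\mathcal R')$ and, for every $\alpha/\beta\in\mathcal R-\mathcal R'$, we have $(\varphi,\mathit{true})\in\mathrm{Con}^c(L,\mathcal R'\cup\{\alpha/\mathit{false}\})$.*

**Proof:** Take a frame given by Theorem 2.1. Let $\mathcal R'$ consist of those rules of $\mathcal R$ whose premise can be made true everywhere in it. Each component validates $\mathcal R'$, since a refuting interpretation on one component would extend to the whole frame. For every other rule $\alpha/\beta\in\mathcal R$, some component validates $\alpha/\mathit{false}$. This gives the required connected frames. Conversely, the disjoint union of such frames validates $L$ and $\mathcal R$ and refutes $\varphi/\neg\psi$. ∎

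Our three complexity classes are closed under finite unions and intersections, so it suffices to bound $\mathrm{Con}^c(L,\mathcal R)$ for each finite $\mathcal R$. Whether the dead end is a witness can be checked in *NP*.

In any other witness, identify the cluster states that agree on the $v$ primitive propositions of $\varphi$ and $\psi$. Then merge the outer states that have the same successors. A merged state keeps the assignment of one of the original states, chosen to satisfy $\psi$ if possible. The new frame is a p-morphic image, so it validates $L$ and $\mathcal R$. By (E1), $\varphi$ is still true everywhere and $\psi$ somewhere. We may therefore assume that the witness is $F(C,E)$, where $C$ is a set of at most $2^v$ assignments, each interpreted as itself.

**Proof of the upper bound in (b):** By (E2), $|E|$ is polynomial in $|C|$, so the witness has exponential size. Guess it together with an interpretation, and check $L$, $\varphi$, and $\psi$. Then check $\mathcal R$ by universally choosing an interpretation of its primitive propositions. ∎

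**Proof of the upper bound in (c):** Here $E$ may be doubly exponential, so we compute it instead of guessing it. Try each nonempty $C$ on which $\varphi$ is true throughout. Start with the set $E$ of all nonempty $e\subseteq C$ for which some assignment makes $\varphi$ true at $s_e$. Since $a(L)=\infty$, every frame of the form $F(C,E)$ validates $L$.

Call a state of $F(C,E)$ *bad* if some interpretation makes the premise of a rule in $\mathcal R$ true everywhere and its conclusion false at that state. Truth at $s_e$ depends only on the assignments on $C$ and at $s_e$. So we can find the bad states in time $2^{O(|C|)}$, by running through the interpretations on $C$ and treating each edge separately. For the same reason, a bad state remains bad when other outer states are deleted.

Repeatedly delete bad outer states until there are none, and let $E^*$ be the remaining set of edges. Accept if no cluster state is bad in $F(C,E^*)$, and either $\psi$ is true at a cluster state or $\varphi\wedge\psi$ can be made true at some $s_e$ with $e\in E^*$.

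If we accept, $F(C,E^*)$ is a witness. Conversely, let $F(C,E')$ be a witness. It has no bad states, so by induction no edge of $E'$ is ever deleted. Thus $E'\subseteq E^*$, no cluster state is bad in $F(C,E^*)$, and we accept. There are at most $2^{2^v}$ choices of $C$, and at most $2^{2^v}$ deletions for each. The total time is doubly exponential. ∎

**Proof of (a):** We show that there is a witness of polynomial size, and that validity of $\mathcal R$ in it can be tested in polynomial time. There are only finitely many frames $F(C,E)$ with $|C|\le N$. By (E2), we may therefore assume that each edge is a singleton or omits at most $b$ states.

Let $U=\{x:\{x\}\in E\}$. For each $W\subseteq C$, fix a map $f_W:C\to C$ that is the identity on $W$ and collapses each of $U-W$ and $C-(U\cup W)$, if nonempty, to one of its own members.

Given sets $X_1,\ldots,X_t\subseteq C$, call $W$ *sufficient* for them if, for every $i$, it contains $\min(b+1,|X_i|)$ members of $X_i$, and also a member of $X_i\cap U$ if there is one. There is a sufficient set with at most $t(b+2)$ elements. We claim:

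$(\dagger)$ If $W$ is sufficient and $Y$ is $C$, $U$, or a nonsingleton edge, then $Y$ intersects $X_i$ iff $f_W(Y)$ does.

For $Y=U$, this holds because $U\cap W\subseteq f_W(U)\subseteq U$. In the other cases $Y$ omits at most $b$ states. If $|X_i|>b$, then $Y$ contains a member of $X_i\cap W$, so both sides hold. If $|X_i|\le b$, then $X_i\subseteq W$, so $f_W^{-1}(X_i)=X_i$. This proves $(\dagger)$.

To shrink a witness, let the $X_i$ be the sets of cluster states that falsify the various subformulas of $\varphi$ and $\psi$. Take a sufficient $W$ of linear size. Fix a state where $\psi$ holds. If it is a cluster state $x$ or an outer state $s_{\{x\}}$, add $x$ to $W$. The frame $F(f_W(C),\{f_W(e):e\in E\})$ is a p-morphic image, so it validates $L$ and $\mathcal R$. By (E2) it has polynomial size.

Keep the old assignments on $f_W(C)\subseteq C$. By $(\dagger)$ and induction, all subformulas keep their truth values there. Each new edge is either a singleton that was already in $E$, or $f_W(e)$ for a nonsingleton $e\in E$. Give its outer state the assignment of the old outer state of that singleton or of $e$, respectively. If there is a choice, prefer the fixed state satisfying $\psi$. Again by $(\dagger)$, all subformulas keep their truth values, so we have a witness of polynomial size.

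Now consider a rule with $k$ primitive propositions, and an interpretation $\pi:C\to\{0,1\}^k$ on the cluster. By (E1), whether $\pi$ extends to an interpretation refuting the rule depends only on $\pi(C)$ and the family $\{\pi(e):e\in E\}$. If $W$ is sufficient for the fibers of $\pi$, then $(\dagger)$ shows that these are the same for $\pi\circ f_W$ as for $\pi$. So we need only try maps of the form $\pi\circ f_W$ with $|W|\le2^k(b+2)$. There are polynomially many, since $k$ and $b$ are constants. Hence we can guess a small witness and verify it in polynomial time. ∎

### 3.4 Infinite sets of rules

**Lemma 3.4:** *If $a(L)\le1$ and $b(L)\le1$, then every infinite sequence $F_1,F_2,\ldots$ of finite frames validating $L$ has $i<j$ with $F_i\preceq F_j$.*

**Proof:** We begin with connected frames. Call a component *small* if it is a dead end or its cluster has at most $\max(N,2)$ states. Up to $\preceq$-equivalence there are finitely many small components, and we put each equivalence class in a group of its own.

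Every other component is equivalent to some $F(C,E)$ in which, by (E2), each edge is a singleton, the complement of a singleton, or $C$. Divide the states $x\in C$ into four kinds, according to whether $\{x\}\in E$ and whether $C-\{x\}\in E$. Counting the states of each kind gives a vector in $\mathbb N^4$. Put two such components in the same group if they agree on whether $C\in E$, and on whether each count is 0, 1, or at least 2.

Suppose that $G$ and $F$ are in one of these latter groups, and that the vector of $G$ is coordinatewise at most that of $F$. We claim that $G\preceq F$. A surjection $f:C_F\to C_G$ that preserves kinds maps each edge of $F$ onto an edge of $G$ or onto $C_G$. Extend it to a p-morphism by sending $s_e$ to $s_{f(e)}$ if $f(e)$ is an edge, and to any cluster state otherwise. The image contains every state of $G$, except possibly some states $s_{C_G-\{y\}}$. Such a state is in the image when $y$ has only one preimage. The grouping lets us arrange this for any given $y$, which proves the claim.

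Thus the components are represented in a disjoint union $\Omega$ of finitely many copies of $\mathbb N^4$, one for each group, in such a way that the order of $\Omega$ implies $\preceq$. (Small components get the zero vector.) Every downward closed subset of $\mathbb N^4$ is a finite union of boxes $\{x:x\le u\}$, with $u\in(\mathbb N\cup\{\infty\})^4$. By the lemmas of Dickson [1913] and Higman [1952], the downward closed subsets of $\Omega$ are therefore well-quasi-ordered by inclusion, and so are pairs of them. (This is essentially the theorem of Maclagan [2001].)

Associate two downward closed sets with $F_i$: the points that lie below some component of $F_i$, and the points that lie above none. For some $i<j$, both sets for $F_i$ are included in the corresponding sets for $F_j$. By the second inclusion, every component of $F_j$ has a p-morphism into $F_i$. By the first, every state of $F_i$ is in the image of a p-morphism from some component of $F_j$. Combining these maps gives $F_i\preceq F_j$. ∎

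**Proof of (d):** Let $a,b\le1$. By Theorem 2.1, it suffices to find a finite subset of $\mathcal R$ that is validated by the same finite frames of $L$ as $\mathcal R$ is. If there is none, we can choose finite sets $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots\subseteq\mathcal R$ and finite frames $F_i$ that validate $L$ and $\mathcal R_i$ but not $\mathcal R_{i+1}$. Take $i<j$ with $F_i\preceq F_j$. Since $F_j$ validates $\mathcal R_{i+1}$, so does $F_i$, a contradiction. Membership in *NP* now follows from (a).

Suppose instead that $a\ge2$ or $b\ge2$. For $n\ge3$, let
$$\eta_n=KK(\text{exactly one of }p_1,\ldots,p_n\text{ holds})\wedge\bigwedge_{i\le n}\hat K\hat Kp_i.$$
This says that the cluster is colored with exactly $n$ colors. We define frames $G_m$ for $m\ge3$, each with a cluster of size $m$, and rules $\rho_n=\alpha_n/\beta_n$.

- If $a\ge2$, the edges of $G_m$ are all the two-element sets, and
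$$\alpha_n=\eta_n\wedge\bigvee_{i<j}(\hat Kp_i\wedge\hat Kp_j),\qquad\beta_n=\mathit{false}.$$
- Otherwise $b\ge2$. The edges of $G_m$ are the complements of all the two-element sets, and
$$\alpha_n=\eta_n\wedge\bigwedge_i\Big(K\neg p_i\Rightarrow\bigvee_{j\ne i}K\neg p_j\Big),\qquad\beta_n=\bigwedge_i\hat Kp_i.$$

In both cases $G_m$ validates $L$. The rule $\rho_n$ is admissible, because the frame with one reflexive state validates $L$ and cannot satisfy $\eta_n$.

We claim that $G_m$ refutes $\rho_n$ iff $m=n$. If $m<n$, then $\eta_n$ cannot hold. If $m=n$, giving all cluster states different colors refutes the rule. Suppose that $m>n$ and that $\alpha_n$ is true everywhere. Two cluster states $z,z'$ share a color. In the first case $\alpha_n$ fails at $s_{\{z,z'\}}$, a contradiction. In the second case, suppose that $\beta_n$ fails at some state. By $\alpha_n$, that state misses at least two colors. It misses only two cluster states, so some color belongs to just one state $x$. Then $s_{C-\{x,z\}}$ misses exactly one color, contrary to $\alpha_n$. This proves the claim.

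For $A\subseteq\{3,4,\ldots\}$, let $\mathcal R_A=\{\rho_n:n\in A\}$. If $n\notin A$, then $G_n$ validates $\mathcal R_A$ and refutes $\rho_n$. Hence $\alpha_n\vdash_{L,\mathcal R_A}\beta_n$ iff $n\in A$. Different sets $A$ therefore give different derivability relations, and $\mathrm{Con}(L,\mathcal R_A)$ is undecidable whenever $A$ is. This completes the proof of Theorem 3.1. ∎
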